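\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{proposition}[definition]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[definition]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\PM}{P_{\mathrm{Morse}}}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title[PL Morse theory for deep ReLU networks]{Regular thresholds and the probability that a deep ReLU network function is PL Morse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We sharpen the two Morse-theoretic theorems of Grigsby, Lindsey and Masden on ReLU neural network functions $F:\R^n\to\R$. We show that $F$ is a piecewise linear (PL) product near an interval of thresholds exactly when it has no PL critical point over that interval. We then bound, from both sides and for every sign-symmetric density on parameters, the probability that a deep network is PL Morse. With $\ell$ hidden layers, width of order $n+\log\ell$ is necessary and sufficient. The main tool is an inequality, with no loss in the depth, that compares a ReLU network with the affine networks obtained by switching each neuron permanently on or off.
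\end{abstract}

\maketitle

\section{Introduction}

A feedforward ReLU neural network computes a finite piecewise linear (PL) function $F:\R^n\to\R$, and the topology of the sublevel sets $F_{\le a}:=F^{-1}(-\infty,a]$ is one measure of its complexity \cite{BS}. Grigsby, Lindsey and Masden \cite{GLM} study these sets using the PL Morse theory of Grunert, K\"uhnel and Rote \cite{Grunert,GKR}. Smooth Morse theory on a compact manifold rests on two facts: nothing changes between critical values, and a typical function is Morse. The paper \cite{GLM} gives a partial analogue of each. We strengthen both.

For the first, let $F$ be affine on the cells of a finite polyhedral complex, and call a cell \emph{flat} if $F$ is constant on it. By \cite[Thms.~1 and 4]{GLM}, if no flat cell has its value in $[a,b]$, then $F_{\le a}$ and $F_{\le b}$ are homotopy equivalent. A product structure is obtained only on a compact deformation retract \cite[Thm.~3]{GLM}. Moreover, the hypothesis excludes every vertex, critical or not.

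Say that $F$ is \emph{PL trivial} over an interval $I$ if there are a polyhedron $V$ and a PL homeomorphism $\phi:V\times I\to F^{-1}(I)$ with $F(\phi(v,t))=t$.

\begin{theorem}\label{t:trivial}
Let $\cC$ be a finite polyhedral complex in $\R^n$, let $F:|\cC|\to\R$ be affine on cells, and let $a\le b$.
\begin{enumerate}
\item[(i)] Suppose $|\cC|=\R^n$. Then $F$ is PL trivial over $[a-\eta,b+\eta]$ for some $\eta>0$ if and only if every point of $F^{-1}[a,b]$ is PL regular.
\item[(ii)] For arbitrary $\cC$, if no flat cell has its value in $[a,b]$, then $F$ is PL trivial over $[a-\eta,b+\eta]$ for some $\eta>0$.
\end{enumerate}
Whenever $F$ is PL trivial over such an interval, a PL homeomorphism of $|\cC|$ carries $F_{\le a}$ onto $F_{\le b}$ and $F_{\ge a}$ onto $F_{\ge b}$.
\end{theorem}

Part (i) says that a finite PL function has no critical values at infinity. Polynomials behave differently: Broughton's example $x+x^2y$ \cite{Broughton} has no critical point, yet its zero set has three components and its other level sets have two. For compact manifolds and functions with distinct values at the vertices, the product structure is due to Grunert \cite{Grunert}; see also \cite[Sec.~5]{GKR}. Theorem~\ref{t:trivial} needs neither assumption.

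All changes of topology therefore come from critical points, and one would like these to be nondegenerate. For a network with input dimension $n$ and hidden layers of dimensions $(n_1,\dots,n_\ell)$, let $\PM$ be the probability that $F$ is PL Morse. Put
\[
q(m):=2^{-m}\sum_{a=0}^{n}\binom ma,\qquad
\delta(m):=2^{-m}\sum_{a=0}^{2n-1}\binom ma\max\Big\{1,\binom a{n-1}\Big\}.
\]
By \cite[Thm.~2]{GLM}, $\PM\le 1-q(n_1)$, with equality when $\ell=1$. Its authors expect $\PM$ to be far below this bound when $\ell>1$, and to decrease with depth. We know of no earlier lower bound for $\ell>1$.

We call a law on parameters \emph{symmetric} if it has a density and is unchanged when the bias, incoming weights and outgoing weights of any one hidden neuron are negated together. Independent parameters with arbitrary even densities are an example.

\begin{theorem}\label{t:prob}
For every architecture and every symmetric law,
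\[
1-q(n_\ell)-\sum_{j=1}^{\ell-1}\delta(n_j)\ \le\ \PM\ \le\ \big(1-q(n_1)\big)\prod_{j=2}^{\ell}\big(1-2^{-n_j}\big).
\]
\end{theorem}

For $\ell=1$ both sides equal the formula of \cite{GLM}. The upper bound is elementary. The substance is the lower bound, in which the cost of a layer does not depend on the number or the sizes of the layers before it. For networks of constant width, the two bounds determine the order of the width at which $F$ becomes PL Morse.

\begin{theorem}\label{t:width}
Let $n_1=\dots=n_\ell=m$, let the law be symmetric, and let $0<\alpha\le\frac12$.
\begin{enumerate}
\item[(i)] If $m\ge 9n+2\log_2(\ell/\alpha)$, then $\PM\ge1-\alpha$.
\item[(ii)] If $\PM\ge 1-\alpha$, then $m\ge\max\{2n+1,\ \log_2(\ell/\alpha)-1\}$.
\item[(iii)] If the parameters are independent with even densities and $m\ge 9n$, then for every $\ell\ge1$,
\[
\frac{\ell}{2^m}\ \le\ -\ln\PM\ \le\ 2m^2\Big(\frac{em}{n}\Big)^{2n}\frac{\ell}{2^m}.
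\]
\end{enumerate}
\end{theorem}

When $n=o(m)$, part (iii) reads $\PM=\exp(-\ell\,2^{-m+o(m)})$, uniformly in $\ell$. So the decay expected in \cite{GLM} does occur, but for wide networks it begins only at exponential depth.

We do not determine the best constant in place of $9$ in (i). The constant $2$ in (ii) is optimal, as networks with small biases show.

\begin{theorem}\label{t:small}
Given a symmetric law and $s>0$, let $\PM(s)$ be the probability that $F$ is PL Morse after the biases of hidden layers $2,\dots,\ell$ are multiplied by $s$. Then
\[
\liminf_{s\to0^+}\PM(s)\ \ge\ \prod_{j=1}^\ell\big(1-q(n_j)\big).
\]
\end{theorem}

If $n\to\infty$, all widths are at least $cn$ for a fixed $c>2$, and $\ell=e^{o(n)}$, then this product tends to $1$ by Hoeffding's inequality.

To prove the lower bounds, we show that at a degenerate critical point some layer has fewer than $n$ active neurons. We must then exclude this at all inputs at once. A union bound over the linear regions of the earlier layers would lose a factor that grows with the depth. We use instead the following principle, stated precisely as Theorem~\ref{t:compare}.

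\medskip
\emph{A sign-symmetric ReLU network is no more likely to meet a given convex set of states than the affine network in which each neuron is permanently on or off according to a fair coin.}
\medskip

For one layer and a suitable convex set, this reduces to the count of Cover and Wendel \cite{Cover,Wendel} that underlies \cite[Thm.~2]{GLM}. It is similar in spirit to the contraction principle for Rademacher sums \cite[Ch.~4]{LT}. At a \emph{single} input, it is known that the neurons of a sign-symmetric network switch like independent coins \cite{HN}. The factors $1-2^{-n_j}$ in our upper bound come from that observation, as in \cite{LSK,RR} and \cite[Sec.~3]{GLM}. The least number of active neurons over \emph{all} inputs has been studied in connection with injectivity, for one Gaussian layer \cite{PKLDH,MBBDN,Xie} and for Gaussian networks of fixed depth \cite{Stojnic}. Corollary~\ref{c:thin} below holds for every symmetric law and at every depth.

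\tableofcontents

\section{Preliminaries}

\subsection{Polyhedral complexes and PL Morse functions}

We follow \cite{GLM} for polyhedral complexes and \cite{RS} for polyhedra and PL maps. A complex is \emph{polytopal} if its cells are bounded. Complexes are finite unless we call them locally finite. If $f$ is affine on the cells of $\cK$ and $I$ is a closed interval, then $\cK_{f\in I}$ is the complex formed by the sets $C\cap f^{-1}(I)$, $C\in\cK$, and their faces. Two complexes are \emph{combinatorially equivalent} if their face posets are isomorphic.

\begin{definition}[\cite{GKR,GLM}]
A point $x_0\in\R^n$ is \emph{PL regular} for $F:\R^n\to\R$ if $F=F(x_0)+y_n$ in some PL chart $(y_1,\dots,y_n)$ centered at $x_0$. It is \emph{PL nondegenerate-critical} if $F=F(x_0)\pm|y_1|\pm\dots\pm|y_n|$ in some such chart, and \emph{PL degenerate-critical} if neither holds. The function $F$ is \emph{PL Morse} if it has no PL degenerate-critical point.
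\end{definition}

In particular, a function that is constant on a nonempty open set is not PL Morse.

\subsection{Feedforward ReLU networks: flips, gates and genericity}

Let $\cN=L_1\sqcup\dots\sqcup L_\ell$ be the set of hidden neurons, with $|L_j|=n_j$. For $S\subseteq\cN$ write $S_j=S\cap L_j$ and $S_{>j}=S_{j+1}\cup\dots\cup S_\ell$. A \emph{state} is a point $(x,p)\in\R^n\times\R^{\cN}$. We write $p^{(j)}=(p_i)_{i\in L_j}$ and $p^{(0)}=x$. A parameter $\theta$ determines affine functions on the space of states,
\[
u_i(x,p)=w_i\cdot p^{(j-1)}+b_i\quad(i\in L_j),\qquad
u_{\rm out}(x,p)=w_{\rm out}\cdot p^{(\ell)}+b_{\rm out}.
\]
Solved layer by layer, the equations $p_i=\ReLU(u_i(x,p))$ have a unique solution $p=h(x)$. Put $z_i(x)=u_i(x,h(x))$ and $F(x)=u_{\rm out}(x,h(x))$. Neuron $i$ is \emph{active} at $x$ if $z_i(x)>0$.

For $\varepsilon\in\{\pm1\}^{\cN}$, let $\theta^\varepsilon$ be obtained by negating the bias, incoming weights and outgoing weights of each neuron $i$ with $\varepsilon_i=-1$, one neuron after another. Keeping the functions $u_i$ of $\theta$, set
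\[
\Gamma_\varepsilon=\{(x,p): p_i=\varepsilon_i\ReLU(\varepsilon_iu_i(x,p))\text{ for all }i\in\cN\}.
\]
This closed set is a graph over $\R^n$. By induction on the layers, if $(x,p)\in\Gamma_\varepsilon$, then at $x$ neuron $i$ of $\theta^\varepsilon$ has pre-activation $\varepsilon_iu_i(x,p)$ and output $\varepsilon_ip_i$. In particular,
\begin{equation}\label{e:active}
i\text{ is active at $x$ for }\theta^\varepsilon\iff p_i\neq0 .
\end{equation}
For a symmetric law and any event $E$,
\begin{equation}\label{e:average}
\mathbb P(\theta\in E)=\mathbb E\Big[2^{-|\cN|}\,\#\{\varepsilon:\theta^\varepsilon\in E\}\Big].
\end{equation}

For $g\subseteq\cN$, the \emph{gated network} has the neurons of $g$ permanently on and the others permanently off. Its set of states is
\[
\Lambda_g=\{(x,p): p_i=u_i(x,p)\text{ for }i\in g,\ \ p_i=0\text{ for }i\notin g\}.
\]
This is the graph of an affine map $p^g:\R^n\to\R^{\cN}$. The functions $u_i^g(x)=u_i(x,p^g(x))$ and $F^g(x)=u_{\rm out}(x,p^g(x))$ are affine, and their gradients are polynomials in the weights.

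We use the following variant of the genericity and transversality conditions of \cite{GL}.

\begin{definition}
The parameter $\theta$ is \emph{generic} if the following hold for all $g,S\subseteq\cN$.
\begin{enumerate}
\item[(G1)] If the functions $u_i^g$, $i\in S$, have a common zero, then their gradients are linearly independent.
\item[(G2)] If $g\cap S=\emptyset$, $|S|\le n-1$, and $|g_j|>|S_{>j}|$ for $j=1,\dots,\ell$, then $\nabla F^g$ and the $\nabla u_i^g$, $i\in S$, are linearly independent.
\item[(G3)] Any $\min\{n,n_1\}$ of the vectors $w_i$, $i\in L_1$, are linearly independent, and $u_i^g(0)\ne0$ for all $i\in\cN$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{l:generic}
Lebesgue almost every parameter is generic.
\end{lemma}

\begin{proof}
Fix the weights and $g$. The linear map $(b_i)_{i\in\cN}\mapsto(u^g_i(0))_{i\in\cN}$ is triangular with ones on the diagonal, so it is invertible. If $\sum_{i\in S}a_i\nabla u_i^g=0$ is a nontrivial relation, a common zero forces $\sum_{i\in S} a_iu_i^g(0)=0$, which holds only for a null set of biases. Fubini's theorem gives (G1), and likewise the second half of (G3). The first half of (G3) is clear.

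Condition (G2) asks that some minor, a polynomial in the weights, be nonzero. So it is enough to satisfy it, for given $g$ and $S$, at one parameter. Call the output node and the elements of $S$ \emph{targets}. Assign distinct input coordinates to the $|S|+1\le n$ targets. For each $j$, assign distinct neurons of $g_j$ to the $|S_{>j}|+1$ targets beyond layer $j$. This joins the targets to their input coordinates by disjoint paths through $g$. Give weight $1$ to the edges of these paths and weight $0$ to all other edges. The gradients in question are then distinct standard basis vectors.
\end{proof}

\section{Degenerate critical points have a layer with few active neurons}

With one hidden layer, a generic network fails to be PL Morse only when all neurons are off somewhere. Deeper networks can fail in other ways. On a region where exactly one neuron of the first layer is active, $F$ is a function of that neuron's output, and for $n\ge2$ a local extremum of this function produces a ridge of degenerate points. In this section we show that every failure involves a bottleneck of this kind.

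We start with a normal form. Closely related descriptions of a network near a vertex appear in \cite{HvdG,Masden}, and Brooks and Masden \cite{BM} characterize the PL critical vertices.

\begin{lemma}\label{l:normal}
Let $\theta$ be generic and $x_0\in\R^n$. Put $A=\{i:z_i(x_0)>0\}$ and $Z=\{i:z_i(x_0)=0\}$. Then $|Z|\le n$, and there are affine functions $v=(v_1,\dots,v_{n-|Z|})$ such that $((z_i)_{i\in Z},v)$ is a PL chart centered at $x_0$ in which
\begin{equation}\label{e:normal}
F=F(x_0)+\sum_{i\in Z}f_i(z_i)+\lambda(v).
\end{equation}
Here $\lambda$ is linear, and each $f_i$ is linear on $(-\infty,0]$ and on $[0,\infty)$. Moreover, $\lambda=0$ if and only if $\nabla F^A$ lies in the span of the $\nabla u_i^A$, $i\in Z$.
\end{lemma}

\begin{proof}
Near $x_0$ only the neurons of $Z$ can change sign. By induction on the layers, there are constants $c_{ik}$ and $c_k$ such that near $x_0$
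\begin{equation}\label{e:triangular}
z_i=u_i^A+\sum_{k\in Z}c_{ik}\ReLU(z_k),\qquad F=F^A+\sum_{k\in Z}c_k\ReLU(z_k),
\end{equation}
where $c_{ik}=0$ unless $k$ lies in an earlier layer than $i$. The $u_i^A$, $i\in Z$, vanish at $x_0$, so by (G1) they extend to affine coordinates $((u^A_i)_{i\in Z},v)$ centered at $x_0$. The equations in \eqref{e:triangular} for $i\in Z$ are triangular, and so define a PL homeomorphism from these coordinates to $((z_i)_{i\in Z},v)$. Write $F^A=F(x_0)+\sum_{i\in Z}a_iu_i^A+\lambda(v)$ and substitute $u_i^A=z_i-\sum_kc_{ik}\ReLU(z_k)$. This gives \eqref{e:normal} and the last assertion.
\end{proof}

\begin{remark}
The PL type of \eqref{e:normal} depends only on $|Z|$, on the signs of the slopes of the $f_i$, and on whether $\lambda=0$. These are semialgebraic conditions on $(\theta,x_0)$. So the generic parameters for which $F$ is PL Morse form a semialgebraic set, and $\PM$ is well defined.
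\end{remark}

\begin{proposition}\label{p:bottleneck}
Let $\theta$ be generic and let $x_0$ be PL degenerate-critical for $F$. Then there is a hidden layer $j$ with both of the following properties.
\begin{enumerate}
\item[(i)] At most $n-1$ neurons of layer $j$ are active at $x_0$, and none is if $j=\ell$.
\item[(ii)] $\|h^{(j)}(x_0)\|\le\kappa\sum_{i\in\cN\setminus L_1}|b_i|$, where $\kappa$ depends only on the weights.
\end{enumerate}
\end{proposition}

\begin{proof}
Use the chart of Lemma~\ref{l:normal}. If $\lambda\neq0$, or if some $f_i$ is strictly monotone, then $F-F(x_0)$ can replace one of the coordinates and $x_0$ is PL regular. If $|Z|=n$ and each $f_i$ has nonzero slopes of opposite signs, then rescaling the half-axes shows that $x_0$ is PL nondegenerate-critical. Two cases remain.

In the first, $|Z|\le n-1$ and $\lambda=0$. Put $g=A$ and $S=Z$.

In the second, $|Z|=n$ and some $f_k$ vanishes on a half-line. Put $S=Z\setminus\{k\}$. Put $g=A\cup\{k\}$ if the half-line is $[0,\infty)$, and $g=A$ otherwise. Near $x_0$, on the corresponding half-axis of the chart, we have $h=p^g$. So on this half-axis $F^g$ is constant and $u_i^g=0$ for $i\in S$. If $x_1\ne x_0$ lies on it, the gradients of these $n$ functions are all orthogonal to $x_1-x_0$.

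In both cases $A\subseteq g$, $g\cap S=\emptyset$, $|S|\le n-1$ and $h(x_0)=p^g(x_0)$. Also, the $u_i^g$, $i\in S$, vanish at $x_0$, and their gradients together with $\nabla F^g$ are dependent. By (G2) there is a $j$ with $|g_j|\le|S_{>j}|$. This proves (i).

If $g_j=\emptyset$, then (ii) is trivial. Otherwise write
\[
(u_i^g(x))_{i\in S_{>j}}=M\,(p_i^g(x))_{i\in g_j}+d .
\]
The matrix $M$ depends only on $g,S,j$ and the weights. The vector $d$ is linear in the biases of layers $j+1,\dots,\ell$, with coefficients depending on the same data. By (G1) the rows of $M$ are independent. Since $|g_j|\le |S_{>j}|$, the matrix $M$ is square and invertible. So the coordinates of $h^{(j)}(x_0)$ in $g_j$ form the vector $-M^{-1}d$, and its other coordinates vanish. There are finitely many triples $(g,S,j)$, and (ii) follows.
\end{proof}

\section{Comparing ReLU networks with gated affine networks}

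In this section we prove the comparison principle and deduce a bound, independent of depth, on the probability that a layer has few active neurons somewhere. The principle is deterministic and needs no genericity. Write $\beta_0(X)$ for the number of connected components of $X$.

\begin{theorem}\label{t:compare}
For every parameter $\theta$ and every set of states $T\subseteq\R^n\times\R^{\cN}$,
\[
\#\{\varepsilon\in\{\pm1\}^{\cN}:T\cap\Gamma_\varepsilon\ne\emptyset\}\ \le\ \sum_{g\subseteq\cN}\beta_0(T\cap\Lambda_g).
\]
If $T$ is convex, the right side is the number of $g$ with $T\cap\Lambda_g\neq\emptyset$.
\end{theorem}

We will express the left side as the rank of one matrix and bound the nullity of another by the right side. The two matrices belong to one-parameter families whose product vanishes identically.

Encode $g$ by $\gamma\in\{\pm1\}^{\cN}$, with $\gamma_i=1$ exactly when $i\in g$, and write $\Lambda_\gamma=\Lambda_g$. Let
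\[
W=\{(\varepsilon,\gamma):T\cap\Gamma_\varepsilon\cap\Lambda_\gamma\neq\emptyset\}.
\]
An \emph{$i$-square} is a set of four pairs $(\varepsilon,\gamma)$ obtained by fixing $(\varepsilon_k,\gamma_k)$ for all $k\neq i$ and letting $(\varepsilon_i,\gamma_i)$ vary. For $t\in\R$, let $M_t$ be the matrix with rows indexed by $W$, columns indexed by the subsets $I\subseteq\cN$, and entries
\[
M_t\big((\varepsilon,\gamma),I\big)=\prod_{i\in I}\big((1-t)\varepsilon_i+t\gamma_i\big).
\]
Let $B_t$ be the matrix acting on functions $f\in\R^W$ that has, for each $i$ and each $i$-square $Q\subseteq W$, the two rows
\[
f\mapsto\sum_{(\varepsilon,\gamma)\in Q}\varepsilon_i\gamma_i\,f(\varepsilon,\gamma),\qquad
f\mapsto\sum_{(\varepsilon,\gamma)\in Q}\big(t\varepsilon_i-(1-t)\gamma_i\big)f(\varepsilon,\gamma).
\]

\begin{lemma}\label{l:rank}
$\rank M_0\le\dim\ker B_1$.
\end{lemma}

\begin{proof}
On an $i$-square the functions $1,\varepsilon_i,\gamma_i,\varepsilon_i\gamma_i$ are orthogonal and have equal norms. Each column of $M_t$ restricts there to a multiple of $1$ or of $(1-t)\varepsilon_i+t\gamma_i$. Both are orthogonal to $\varepsilon_i\gamma_i$ and to $t\varepsilon_i-(1-t)\gamma_i$. Hence $B_tM_t=0$, and $\rank M_t+\rank B_t\le|W|$ for all $t$.

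The minors of $M_t$ and $B_t$ are polynomials in $t$. So for all but finitely many $t$ we have both $\rank M_t\ge\rank M_0$ and $\rank B_t\ge\rank B_1$. Therefore $\rank M_0+\rank B_1\le|W|$.
\end{proof}

\begin{lemma}\label{l:kernel}
$\dim\ker B_1\le\sum_\gamma\beta_0(T\cap\Lambda_\gamma)$.
\end{lemma}

\begin{proof}
Let $f\in\ker B_1$. On each $i$-square contained in $W$, the function $f$ is orthogonal to $\varepsilon_i$ and $\varepsilon_i\gamma_i$, so it does not depend on $\varepsilon_i$.

Fix $\gamma$ and a state $y=(x,p)\in T\cap\Lambda_\gamma$. For each $i$,
\[
p_i\in\{0,u_i(y)\}=\{\ReLU(u_i(y)),\,-\ReLU(-u_i(y))\}.
\]
So $y\in\Gamma_\varepsilon$ for some $\varepsilon$. If $u_i(y)\ne0$, then $\varepsilon_i$ is determined by $y$. If $u_i(y)=0$, then $p_i=0$, and $y$ remains in $\Gamma_\varepsilon\cap\Lambda_\gamma$ when $\varepsilon_i$ and $\gamma_i$ are changed arbitrarily. In that case the whole $i$-square through $(\varepsilon,\gamma)$ lies in $W$. Changing one such $\varepsilon_i$ at a time, we see that
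\[
\tilde f_\gamma(y):=f(\varepsilon,\gamma)
\]
does not depend on the choice of $\varepsilon$ with $y\in\Gamma_\varepsilon$.

The function $\tilde f_\gamma$ is constant on each of the finitely many relatively closed sets $T\cap\Lambda_\gamma\cap\Gamma_\varepsilon$, which cover $T\cap\Lambda_\gamma$. It is therefore continuous with finite image, and so constant on components. Finally, the linear map $f\mapsto(\tilde f_\gamma)_\gamma$ is injective, because by the definition of $W$ every value of $f$ is a value of some $\tilde f_\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:compare}]
Every point of $\Gamma_\varepsilon$ lies in some $\Lambda_\gamma$. So $\varepsilon$ occurs in a pair of $W$ exactly when $T\cap\Gamma_\varepsilon\ne\emptyset$. The monomials $\prod_{i\in I}\varepsilon_i$ span all functions of $\varepsilon$, so $\rank M_0$ is the number of such $\varepsilon$. Now apply Lemmas~\ref{l:rank} and~\ref{l:kernel}. If $T$ is convex, then so is each $T\cap\Lambda_g$.
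\end{proof}

\begin{corollary}\label{c:thin}
Fix a symmetric law, a hidden layer $j$ and an integer $k\ge0$. The probability that there is an input $x\in\R^n$ at which at most $k$ neurons of layer $j$ are active is at most
\[
2^{-n_j}\sum_{a=0}^{n+k}\binom{n_j}{a}\max\Big\{1,\binom ak\Big\}.
\]
This equals $q(n_j)$ for $k=0$ and $\delta(n_j)$ for $k=n-1$.
\end{corollary}

\begin{proof}
Let $\theta$ be generic, and let $T$ be the set of states for which $p^{(j)}$ has at most $k$ nonzero coordinates. By \eqref{e:active}, the event occurs for $\theta^\varepsilon$ exactly when $T\cap\Gamma_\varepsilon\ne\emptyset$.

Let $a=|g_j|$. If $a\le k$, then $T\cap\Lambda_g=\Lambda_g$ is connected. If $a>k$, then $T\cap\Lambda_g$ is a union of $\binom ak$ affine subspaces, each defined by the vanishing of $a-k$ of the functions $u_i^g$. By (G1) these are all empty when $a-k>n$. The fraction of sets $g$ with $|g_j|=a$ is $2^{-n_j}\binom{n_j}a$. The bound now follows from Theorem~\ref{t:compare} and \eqref{e:average}.
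\end{proof}

\section{The probability that a deep network is PL Morse}

We now combine the two preceding sections to prove Theorems~\ref{t:prob}, \ref{t:width} and \ref{t:small}.

\subsection{Arbitrary architectures}

\begin{proof}[Proof of Theorem~\ref{t:prob}]
By Lemma~\ref{l:generic}, $\theta$ is almost surely generic. The lower bound follows from Proposition~\ref{p:bottleneck}(i) and Corollary~\ref{c:thin}, used with $k=n-1$ for the layers $j<\ell$ and with $k=0$ for layer $\ell$.

For the upper bound, fix a generic $\theta$. If all pre-activations of some layer are negative at some input, then the network function is constant near that input and is not PL Morse. We bound, layer by layer, the number of $\varepsilon$ for which $\theta^\varepsilon$ avoids this.

By (G1) and (G3), the hyperplanes of the first layer are in general position. They therefore have $2^{n_1}q(n_1)$ regions \cite[Prop.~2.4]{Stanley}. As in \cite{GLM}, each region rules out a different choice of $\varepsilon$ on $L_1$.

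Now let $j\ge2$ and fix $\varepsilon$ on the earlier layers. This determines the values $u_i$, $i\in L_j$, at the point of $\Gamma_\varepsilon$ over $x=0$. They equal $u_i^g(0)$ for some $g$, so they are nonzero by (G3). One of the $2^{n_j}$ choices of $\varepsilon$ on $L_j$ therefore makes all the $\varepsilon_iu_i$ negative, and is ruled out. Multiplying over the layers and using \eqref{e:average} gives the upper bound.
\end{proof}

\subsection{Constant width}

\begin{lemma}\label{l:delta}
If $m\ge9n$, then
\[
q(m)\le\delta(m)\le\min\Big\{\tfrac17\,2^{-(m-9n)/2},\ \ 2^{-m}(em/n)^{2n}\Big\}.
\]
\end{lemma}

\begin{proof}
The first inequality holds because $n\le 2n-1$. For $0<r\le1$,
\[
2^m\delta(m)\le\sum_{a\le2n-1}\binom ma2^a\le r^{-(2n-1)}(1+2r)^m .
\]
Taking $r=n/m$ gives $2^m\delta(m)\le(em/n)^{2n}$. Taking $r=1/7$ gives $\delta(m)\le\frac17\,49^n(9/14)^m$. It remains to note that $49\,(9/14)^9<1$ and $(9/14)^2<\frac12$.
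\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:width}]
Write $\delta=\delta(m)$. Under the hypothesis of (i), Theorem~\ref{t:prob} and Lemma~\ref{l:delta} give $\PM\ge1-\ell\delta\ge1-\alpha$.

Since $q(m)\ge2^{-m}$, Theorem~\ref{t:prob} also gives $\PM\le\exp(-\ell2^{-m})$ for every $m$. This is the first inequality of (iii). If $\PM\ge1-\alpha$, then $\PM\ge e^{-2\alpha}$, so $\ell2^{-m}\le2\alpha$. Also $q(m)\le\alpha\le\frac12$, which forces $m\ge2n+1$. This proves (ii).

For the second inequality of (iii), we cut the network into independent pieces of moderate depth. Let $D=\lfloor1/(2\delta)\rfloor$, which is at least $3$ by Lemma~\ref{l:delta}. Call layer $j$ a \emph{reset layer} if $D+1$ divides $j$. There are at most $2\delta\ell$ reset layers, and the first layer is not among them. The other layers form runs of consecutive layers, each of length at most $D$.

For each reset layer, require the incoming weights and biases of its first $n$ neurons to be positive, and those of its other neurons to be negative. This has probability $2^{-m(m+1)}$. The inputs to the layer are nonnegative, so its first $n$ neurons are then active everywhere and the others output $0$.

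Regard each run as a network with input dimension $n$. The input of the first run is $x$. For a later run, discard the weights coming from the last $m-n$ neurons of the preceding reset layer. Require that every layer of the run have at least $n$ active neurons at every input in $\R^n$. For a run of length $d$, Corollary~\ref{c:thin} shows that this has probability at least $1-d\delta$. Since $d\delta\le\frac12$, we have $1-d\delta\ge4^{-d\delta}$.

These requirements involve disjoint sets of parameters, so they are independent. When all of them hold, every layer of the whole network has at least $n$ active neurons everywhere, and $F$ is almost surely PL Morse by Proposition~\ref{p:bottleneck}. Hence
\[
\PM\ge4^{-\delta\ell}\,2^{-2\delta\ell m(m+1)}=4^{-(m^2+m+1)\delta\ell}.
\]
For $m\ge9$ we have $(m^2+m+1)\ln4\le2m^2$, and Lemma~\ref{l:delta} finishes the proof.
\end{proof}

\subsection{Small biases}

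\begin{proof}[Proof of Theorem~\ref{t:small}]
For $s\ge0$ let $\theta(s)$ be the rescaled parameter and $h_s$ its vector of neuron outputs. Rescaling commutes with $\theta\mapsto\theta^\varepsilon$. Apply Theorem~\ref{t:compare} to $\theta(0)$ and the convex set $T=\{p^{(\ell)}=0\}$.

Suppose that $|g_j|\ge n+1$ for all $j$. For $\theta(0)$, the last layer of $p^g(x)$ is the image of $(x,1)\in\R^{n+1}$ under a linear map whose entries are polynomials in $\theta$. This map is injective when the $n+1$ coordinates are routed along disjoint paths through $g$, as in Lemma~\ref{l:generic}. So it is injective for almost every $\theta$, and then $T\cap\Lambda_g=\emptyset$. Such sets $g$ make up a fraction $\prod_j(1-q(n_j))$ of all subsets of $\cN$. By \eqref{e:active} and \eqref{e:average}, the event $E$ that $h_0^{(\ell)}$ has no zero has at least this probability.

Assume $E$. No $h_0^{(j)}$ has a zero, since the later layers of $\theta(0)$ send $0$ to $0$. The image of $h_0^{(j)}$ is a finite union of polyhedral sets, hence closed. So there is a $\mu>0$ with $\|h_0^{(j)}(x)\|\ge\mu$ for all $j$ and $x$. Since $\ReLU$ is Lipschitz, $h_s\to h_0$ uniformly on $\R^n$ as $s\to0$. For small $s$ we therefore have $\|h_s^{(j)}(x)\|\ge\mu/2$ for all $j$ and $x$. On the other hand, the bound of Proposition~\ref{p:bottleneck}(ii) for $\theta(s)$ tends to $0$ with $s$. Thus $\theta(s)$ defines a PL Morse function whenever $s$ is small and $\theta(s)$ is generic.

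Along any fixed sequence $s_k\to0^+$, almost surely every $\theta(s_k)$ is generic. Fatou's lemma gives $\liminf_k\PM(s_k)\ge\mathbb P(E)$.
\end{proof}

\section{Sublevel sets are PL homeomorphic within regular intervals}

This section proves Theorem~\ref{t:trivial} and is independent of the previous three. As is usual for fibration theorems without properness (cf.\ \cite{DB}), we treat a large compact set and its complement separately.

PL trivializations over $[r,s]$ and $[s,t]$ glue along the fiber over $s$. By compactness of $[a,b]$, to trivialize $F$ over some $[a-\eta,b+\eta]$ it is therefore enough to do so over a short closed interval on each side of each $c\in[a,b]$.

\subsection{Product structures on polytopal complexes}

\begin{lemma}\label{l:bary}
A combinatorial equivalence of locally finite polytopal complexes $\cK\to\cK'$ is induced by a PL homeomorphism $\psi:|\cK|\to|\cK'|$ with the following property. If $f$ and $f'$ are affine on the cells of $\cK$ and $\cK'$ respectively and agree at corresponding vertices, then $f'\circ\psi=f$.
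\end{lemma}

\begin{proof}
Subdivide both complexes barycentrically, taking the average of the vertices of a cell as its barycenter. Let $\psi$ be the induced simplicial isomorphism. The functions $f'\circ\psi$ and $f$ are affine on simplices and agree at all barycenters.
\end{proof}

The next lemma is \cite[Lem.~4.13]{Grunert}, with a second function carried along.

\begin{lemma}\label{l:slab}
Let $f$ be affine on the cells of a locally finite polytopal complex $\cK$, and suppose that no vertex has its value in $[s,t]$, where $s<t$. Then $f$ is PL trivial over $[s,t]$. If $G$ is affine on cells and constant on each edge that meets $f^{-1}[s,t]$, then the trivialization $\phi$ can be chosen so that $G(\phi(v,r))$ does not depend on $r$.
\end{lemma}

\begin{proof}
A cell $C$ meets $f^{-1}[s,t]$ exactly when it has vertices below $s$ and above $t$. For such $C$, match $C_{f=s}\times\{s\}$, $C_{f=s}\times\{t\}$ and $C_{f=s}\times[s,t]$ with $C_{f=s}$, $C_{f=t}$ and $C_{f\in[s,t]}$. This is a combinatorial equivalence from $\cK_{f=s}\times[s,t]$ to $\cK_{f\in[s,t]}$. The vertices of both complexes come from the edges of $\cK$ that cross $f^{-1}[s,t]$. At corresponding vertices, $(v,r)\mapsto r$ agrees with $f$, and $(v,r)\mapsto G(v)$ agrees with $G$. Apply Lemma~\ref{l:bary}.
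\end{proof}

A subpolyhedron $Q_0\subseteq Q$ is \emph{locally collarable} if, near each point of $Q_0$, the pair $(Q,Q_0)$ is PL homeomorphic to $(Q_0\times[0,1),Q_0\times\{0\})$ by a map that is the identity on $Q_0$. The PL collaring theorem \cite[Thm.~2.25]{RS} states that a compact, locally collarable $Q_0$ has a neighborhood in $Q$ that is PL homeomorphic to $Q_0\times[0,1]$, with $Q_0$ corresponding to $Q_0\times\{0\}$.

\begin{lemma}\label{l:collar}
Let $Q$ be a compact polyhedron and $f:Q\to[0,\infty)$ a PL function. If $Q_0=f^{-1}(0)$ is locally collarable in $Q$, then $f$ is PL trivial over $[0,\eta]$ for some $\eta>0$.
\end{lemma}

\begin{proof}
Let $Q'\cong Q_0\times[0,1]$ be a collar neighborhood and $f':Q'\to[0,1]$ its second coordinate. Choose a triangulation $\cK$ of $Q'$ on whose simplices $f$ and $f'$ are both affine. Choose $\eta>0$ smaller than every positive value of $f$ or $f'$ at a vertex, and so small that $f^{-1}[0,\eta]\subseteq Q'$.

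The cells of $\cK_{f\le\eta}$ are the simplices in $Q_0$, together with $C_{f=\eta}$ and $C_{f\le\eta}$ for each simplex $C$ that has vertices both in and outside $Q_0$. The same description holds for $f'$. This gives a combinatorial equivalence from $\cK_{f'\le\eta}$ to $\cK_{f\le\eta}$ under which corresponding vertices have the same value, $0$ or $\eta$. Lemma~\ref{l:bary} now gives a PL homeomorphism $Q_0\times[0,\eta]\to f^{-1}[0,\eta]$ carrying $f'$ to $f$.
\end{proof}

We also recall a standard fact about links.

\begin{lemma}\label{l:link}
Let $V$ be a polyhedron such that $V\times\R$ is a PL $n$-manifold, possibly with boundary. Then $V$ is a PL $(n-1)$-manifold, and $\partial(V\times\R)=\partial V\times\R$.
\end{lemma}

\begin{proof}
Let $L$ be the link of $v$ in $V$. The link of $(v,0)$ in $V\times\R$ is the suspension of $L$, which is therefore a PL $(n-1)$-sphere or ball. The link of a suspension point in it is $L$, so $L$ is a PL $(n-2)$-sphere or ball. It is a ball exactly when its suspension is.
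\end{proof}

\subsection{The structure at infinity}

Let $\cC$ and $F$ be as in Theorem~\ref{t:trivial}. Fix $c\in\R$ and $o\in\R^n$, and put $\rho(x)=\|x-o\|_\infty$. Let $\Sigma$ be the fan of cones over the proper faces of the cube $[-1,1]^n$. Let $\cD$ be the intersection complex of $\cC_{F\in[c-1,c+1]}$ with $o+\Sigma$. Both $F$ and $\rho$ are affine on the cells of $\cD$. Choose $R>1$ such that $\rho<R-1$ at all vertices of $\cD$, and put $Y=|\cD|\cap\{\rho=R\}$.

\begin{lemma}\label{l:end}
Every edge of $\cD$ that meets $\{\rho\ge R-1\}$ is a ray on which $F$ is constant. There is a PL homeomorphism
\[
\Psi:Y\times[R-1,\infty)\to|\cD|\cap\{\rho\ge R-1\}
\]
with $\Psi(y,R)=y$, $\rho(\Psi(y,r))=r$ and $F(\Psi(y,r))=F(y)$.
\end{lemma}

\begin{proof}
Such an edge is unbounded by the choice of $R$. It is not a line, because $\rho$ is not affine on any line. So it is a ray, and the bounded affine function $F$ is constant on it. For $s=R-1,R,R+1,\dots$, apply Lemma~\ref{l:slab} over $[s,s+1]$ to the polytopal complex $\cD_{\rho\le s+2}$, with $f=\rho$ and $G=F$. Glue the resulting trivializations and identify the fiber with $Y$.
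\end{proof}

\subsection{Proof of Theorem~\ref{t:trivial}}

\begin{proof}[Proof of (i)]
Suppose that $F$ is PL trivial over $[a-\eta,b+\eta]$, with fiber $V$. By Lemma~\ref{l:link}, $V$ is a PL $(n-1)$-manifold without boundary. A chart of $V$, together with the interval coordinate, shows that each point of $F^{-1}[a,b]$ is PL regular.

Conversely, suppose that every point of $F^{-1}(c)$ is PL regular. We show that $F$ is PL trivial over $[c,c+\eta]$ for some $\eta>0$. The same argument for $-F$ treats the other side of $c$. Take $o=0$ and put
\[
Q=\{c\le F\le c+1,\ \rho\le R\},\qquad Q_0=Q\cap F^{-1}(c),\qquad Y_0=Y\cap F^{-1}(c).
\]

\emph{Step 1: the compact part.} By regularity, $\{c\le F<c+1\}$ is a PL $n$-manifold with boundary $F^{-1}(c)$. So $Q_0$ is locally collarable in $Q$ at points where $\rho<R$. By Lemmas~\ref{l:end} and~\ref{l:link}, the set $Y_+=Y\cap\{c\le F<c+1\}$ is a PL $(n-1)$-manifold with boundary $Y_0$. Near $Y_0$, the map $\Psi$ identifies the pair $(Q,Q_0)$ with $(Y_+,Y_0)\times(R-1,R]$. So $Q_0$ is locally collarable there too. Lemma~\ref{l:collar} gives $\eta\in(0,1)$ and a PL homeomorphism
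\[
\phi:Q_0\times[c,c+\eta]\to Q\cap\{F\le c+\eta\},\qquad F(\phi(x,t))=t .
\]
After reparametrizing the first factor, we may assume that $\phi(x,c)=x$.

\emph{Step 2: $\phi$ respects $Y$.} The set $Q\cap\{c<F<c+\eta\}$ is open in the cube $\{\rho\le R\}$. Its local homology therefore vanishes exactly at its points in $Y$. The space $Q_0$ is an $(n-1)$-manifold without boundary away from $Y_0$, and near $Y_0$ it is $Y_0\times(R-1,R]$. So the local homology of $Q_0\times(c,c+\eta)$ vanishes exactly on $Y_0\times(c,c+\eta)$. Hence, for $c<t<c+\eta$,
\[
\phi(x,t)\in Y\iff x\in Y_0 .
\]
This also holds for $t=c$. After decreasing $\eta$, it holds for all $t\in[c,c+\eta]$.

\emph{Step 3: the unbounded part.} For $y\in Y_0$, $r\ge R$ and $t\in[c,c+\eta]$, define
\[
\phi(\Psi(y,r),t)=\Psi(\phi(y,t),r).
\]
By Step 2 and Lemma~\ref{l:end}, this is a PL trivialization over $[c,c+\eta]$ of the restriction of $F$ to $\{\rho\ge R\}$. It agrees with the map of Step 1 where $r=R$. Together they trivialize $F$ over $[c,c+\eta]$.
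\end{proof}

\begin{proof}[Proof of (ii)]
Let $c\in[a,b]$. Each cell $C\in\cC$ that meets $F^{-1}(c)$ is not flat, so $\dim C_{F=c}<\dim C$. Choose $o$ outside the finitely many sets $C_{F=c}-\tau$, where $C$ is such a cell, $\tau\in\Sigma$, and $\dim C+\dim\tau\le n$. This is possible because each of these sets has dimension at most $n-1$.

We claim that no vertex of $\cD$ has value $c$. Such a vertex would lie in the relative interiors of a cell $C$ and of a cone $o+\tau$ whose affine hulls meet in a single point. This would give $\dim C+\dim\tau\le n$ and $o\in C_{F=c}-\tau$, contrary to the choice of $o$.

Cut $\cD$ along $\rho=R,R+1,R+2,\dots$ to obtain a locally finite polytopal complex. By Lemma~\ref{l:end}, each new vertex has the same value of $F$ as some vertex of $\cD$. So the vertices take only finitely many values, and $c$ is not among them. By Lemma~\ref{l:slab}, $F$ is PL trivial over a closed neighborhood of $c$.
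\end{proof}

\begin{proof}[Proof of the last assertion]
Let $\phi$ be a PL trivialization over $J=[a-\eta,b+\eta]$. Choose a PL homeomorphism $\chi:J\to J$ that fixes the endpoints and sends $a$ to $b$. Extend $\phi\circ(\mathrm{id}\times\chi)\circ\phi^{-1}$ by the identity outside $F^{-1}(J)$. The result is a PL homeomorphism of $|\cC|$ that carries $F_{\le a}$ onto $F_{\le b}$ and $F_{\ge a}$ onto $F_{\ge b}$.
\end{proof}

\end{document}
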